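# Stationarity and Tail Indices in Multivariate Softplus INGARCH Models

Claude

*Autonomous unpublished manuscript*

## Abstract

For one count series, the softplus INGARCH(1,1) model is governed by a single coefficient sum, and heavy tails require a unit root (Lu and Zhu, 2026). We study several conditionally independent series with coefficients of either sign and a contracting filter. For two series, we obtain an explicit necessary and sufficient condition for stationarity, valid off the unit-root boundary. For any number of series, we obtain such a condition, again off the boundary, when the noise-free recursion satisfies a hyperbolicity assumption. In both settings the stationary solution is unique and geometrically $\beta$-mixing. Its tail index, on the logarithmic scale, is determined by a pressure equation, the counterpart of Kesten's equation for GARCH models. For two series the index is finite exactly on an explicit open region. In a four-series example it involves the entropy of a chaotic map.

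## 1 Introduction

Count series observed together may inhibit as well as excite one another. The softplus INGARCH model of Weiß, Zhu and Hoshiyar (2022) accommodates both signs. For a vector $X_t$ of $d$ counts, its conditional mean is

$$M_t=s_c(\omega+AX_{t-1}+BM_{t-1}),\qquad \Phi:=A+B, \tag{1}$$

where $s_c(x)=c\log(1+e^{x/c})$ acts coordinatewise.

Lu and Zhu (2026) settle the case $d=1$, $|B|<1$. A stationary solution exists exactly when $\Phi<1$, or when $\Phi=1$ and $\omega<0$. All moments are finite in the first case, and the tail is a power law in the second.

For $d\ge2$, the standard methods give only sufficient conditions. They require a contraction, or at least that every orbit of the noise-free *skeleton*

$$F(x)=(\Phi x)^+$$

tend to zero. What replaces the condition $\Phi<1$, and what determines the tail?

Neither the spectral radius nor the stability of the skeleton gives the answer. The matrix

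$$\Phi=\begin{pmatrix}3&-1\\ 9&-7\end{pmatrix} \tag{2}$$

has eigenvalues $2$ and $-6$, and its skeleton has the orbit $2^n(1,1)$. We show that the model is nevertheless stationary, with finite mean and infinite variance.

The difficulty lies in the size of the noise. At level $y$ its relative size is $y^{-1/2}$, so it supplies no random multiplier of the kind found in GARCH models. It still decides how long the process follows an explosive orbit. Exponentially many such orbits may compete, and count observations provide no transition density with which to weigh them.

We answer both questions for Poisson, negative binomial and related families. Under a hyperbolicity assumption on the skeleton, let $\gamma$ be the largest growth rate of its *stable* directions, defined in Section 2.2. If the filter contracts and $\gamma\ne1$, then

$$\text{a stationary solution exists}\quad\Longleftrightarrow\quad\gamma<1 .$$

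The unstable directions determine the tail. Either all moments are finite, or

$$\Pr(|X_0|>y)=y^{-\kappa+o(1)},\qquad P(\kappa)=0,$$

where the pressure $P$ is computed from $\Phi$ alone. For $d=2$ no hyperbolicity assumption is needed, and both the condition and the index are explicit.

Section 2 states the general results and relates them to other models. Section 3 treats two series and a chaotic example. Section 4 concludes, and the appendices contain the proofs.

## 2 Multivariate softplus INGARCH(1,1) processes

### 2.1 The setting

Let $(G_m)_{m\ge0}$ be the convolution semigroup generated by an infinitely divisible law $G_1$. Given the past, the coordinates $X_{t,i}$ are independent with laws $G_{M_{t,i}}$, and $M_t$ follows (1). Then $(M_t)$ is a Markov chain. A stationary solution is a strictly stationary process $(X_t,M_t)_{t\in\mathbb Z}$ with these properties.

**Assumption 1.** $G_1$ is supported on the nonnegative integers, has mean one and finite moments of all orders, and satisfies $G_1(\{1\})>0$.

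Thus $G_m$ has mean $m$ and variance $\sigma^2m$ for some $\sigma^2>0$. For $m>0$ it charges every nonnegative integer. Examples are the Poisson family and the negative binomial family with fixed success probability.

**Assumption 2.** The matrix $B_{\rm abs}=(|B_{ij}|)$ has spectral radius below one.

This makes the filter contract. It places no restriction on $A$.

We next describe the skeleton. For a unit vector $\theta$, put

$$g_n(\theta)=|F^n\theta|,\qquad \theta_n=F^n\theta/g_n(\theta),$$

and write $f\theta=\theta_1$. Let $D(x)$ be the diagonal $0$–$1$ matrix marking the positive coordinates of $\Phi x$, and set

$$J(\theta)=D(\theta)\Phi,\qquad J_n(\theta)=J(\theta_{n-1})\cdots J(\theta_0).$$

We call a compact set $K$ of nonnegative unit vectors *hyperbolic* if the following three conditions hold.

- For $\theta\in K$, no coordinate of $\Phi\theta$ vanishes, $F\theta\ne0$, and $f\theta\in K$.
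- There are subspaces $E(\theta)\ni\theta$, continuous in $\theta\in K$, with $J(\theta)E(\theta)\subset E(f\theta)$. Their codimension $k(\theta)$ is constant along orbits.
- Let $Q(\theta)$ be the orthogonal projection onto $E(\theta)^\perp$, and let $\Lambda_n(\theta)$ be the restriction of $Q(\theta_n)J_n(\theta)$ to $E(\theta)^\perp$. For some $C<\infty$ and $\rho<1$, and all $\theta\in K$, $n\ge1$, $x\in E(\theta)$ and $u\in E(\theta)^\perp$,

$$|J_nx|\le Cg_n|x|,\qquad |\Lambda_nu|\ge C^{-1}\rho^{-n}g_n|u|,\qquad \|B_{\rm abs}^n\|\le Cg_n. \tag{3}$$

Perturbations inside $E(\theta)$ grow no faster than the orbit, and transverse ones grow exponentially faster. The last inequality is automatic if $B=0$ or if $g_n$ is bounded below.

An *$\varepsilon$-path* is a finite sequence of nonzero vectors $x_t\ge0$ with

$$x_{t+1}=(\Phi x_t+\xi_t)^+,\qquad|\xi_t|\le\varepsilon|x_t|.$$

It is *$\delta$-shadowed* by $\theta$ if $x_t/|x_t|$ is within $\delta$ of $\theta_t$ for every $t$. The distance from a nonzero vector to $K$ always refers to its direction.

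**Assumption 3.** There is a hyperbolic set $K$, possibly empty, such that:

(i) for every $x\ge0$, either $F^nx\to0$ or the directions of $F^nx$ have a limit point in $K$;

(ii) for every $\delta>0$ there is $\varepsilon>0$ such that each $\varepsilon$-path starting and ending within $\varepsilon$ of $K$ is $\delta$-shadowed by a point of $K$.

The case $K=\varnothing$ is the classical condition that the skeleton be stable.

### 2.2 The stationarity condition

A direction $\theta\in K$ is *stable* if $k(\theta)=0$. For stable directions, the growth rate $\lim_n g_n(\theta)^{1/n}$ exists and takes finitely many values (Lemma 2). Let $\gamma$ be the largest, with $\gamma=0$ if $K$ has no stable direction.

**Theorem 1.** *Suppose Assumptions 1 and 2 hold. If some hyperbolic set has $\gamma>1$, then no stationary solution exists, for any $\omega$.*

The converse holds however fast the unstable directions grow.

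**Theorem 2.** *Suppose Assumptions 1–3 hold and $\gamma<1$. For every $\omega$, a stationary solution exists and is unique in law, and $(X_t)$ is geometrically $\beta$-mixing.*

### 2.3 The tail index

The *word* of length $n$ of $\theta\in K$ is

$$\big(k(\theta),D(\theta_0),\dots,D(\theta_{n-1})\big).$$

It records which series are active at each step. Write $[w]$ for the set of points of $K$ with word $w$, and define

$$\Delta_n(\theta)=\frac{|\det\Lambda_n(\theta)|}{g_n(\theta)^{k(\theta)}},\qquad
Z_n(s)=\sum_{w}\max_{\theta\in[w]}\frac{g_n(\theta)^s}{\Delta_n(\theta)},\qquad
P(s)=\lim_{n\to\infty}\frac{\log Z_n(s)}n .$$

The sum runs over the words of length $n$ that occur, and $\Delta_n=1$ when $k=0$. The limit exists because $Z_n$ is submultiplicative. The *pressure* $P$ is finite and convex if $K\neq\varnothing$, and equals $-\infty$ otherwise. Put

$$\kappa=\sup\{s>0:P(s)<0\}.$$

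**Theorem 3.** *Under the assumptions of Theorem 2, $\kappa\in(0,\infty]$ and the stationary solution satisfies*

$$\lim_{y\to\infty}\frac{\log\Pr(|X_0|>y)}{\log y}=-\kappa .$$

*In particular, $\mathbb E|X_0|^s$ is finite for $0<s<\kappa$ and infinite for $s>\kappa$. When finite, $\kappa$ is the unique positive zero of $P$.*

Informally, the process follows a given word with probability about $1/\Delta_n$, and its level is then multiplied by $g_n$.

The index does not depend on $\omega$, on $c$, or on the conditional family. By comparison, the unit-root index of Lu and Zhu (2026) is $-2\omega/(A^2\sigma^2)$.

### 2.4 Connections with related models

**Count and Hawkes models.** Contraction conditions are given by Brémaud and Massoulié (1996), Fokianos et al. (2020) and Debaly and Truquet (2021). Raad and Löcherbach (2020) obtain sufficient conditions that exploit inhibition between two populations.

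Costa, Maillard and Muraro (2023) classify the univariate two-lag Poisson model off its critical curve. They give partial results for three lags in Costa et al. (2024).

For signed Hawkes processes in continuous time, Baeumer and Kresin (2026) prove that stationarity is undecidable. This suggests that a usable criterion in arbitrary dimension needs a structural hypothesis such as Assumption 3.

**Threshold autoregressions.** The sufficiency of skeleton stability goes back to Chan and Tong (1985). See Duffy, Mavroeidis and Wycherley (2026) for a recent extension, and Boucher and Cline (2007) for cyclic models. Theorem 2 with $K=\varnothing$ is the count version of that principle.

**GARCH models.** For GARCH, stationarity is decided by a Lyapunov exponent (Bougerol and Picard, 1992). The tail index is the zero of the growth rate of $\mathbb E\|A_n\cdots A_1\|^s$ for independent random matrices $A_t$ (Kesten, 1973). Cline and Pu (2004) treat threshold versions. In Theorem 3, the deterministic sum $Z_n(s)$ takes the place of this expectation.

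**Noise and unstable orbits.** It is known that a stochastic system can be stable when its deterministic limit is not. Bramson (1999) gives a queueing example. Herzog and Mattingly (2015) study planar diffusions in which escape from explosive rays produces polynomial tails.

The use of pressure to describe escape from hyperbolic sets is due to Bowen and Ruelle (1975) and Young (1990), and small random perturbations are studied by Kifer (1988). We borrow that viewpoint. Here the noise is discrete, vanishes on inactive coordinates, and has a relative size set by the level whose tail is being estimated.

## 3 Explicit cases

### 3.1 Two series

Write

$$\Phi=\begin{pmatrix}a_1&b_1\\ b_2&a_2\end{pmatrix}.$$

Let $\gamma_0$ be the spectral radius of $\Phi$ if it is an eigenvalue with a strictly positive eigenvector, and zero otherwise. For $\{i,j\}=\{1,2\}$, define $\gamma_i\ge0$ by

$$\gamma_i^2=\begin{cases}\big((a_i^+)^2+b_ib_j^+\big)^+,& b_j^+(a_i^++a_j)\le0,\\ 0,&\text{otherwise.}\end{cases}$$

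The first case occurs exactly when $F^2e_i$ is a multiple of the basis vector $e_i$, and then $F^2e_i=\gamma_i^2e_i$. Put $\gamma_*=\max(\gamma_0,\gamma_1,\gamma_2)$.

Let $\mathcal E$ be the open set of matrices that satisfy, possibly after exchanging the two series,

$$a_1>1,\qquad b_1<0<b_2,\qquad a_1^2-1<-b_1b_2<(a_1-1)(1-a_2). \tag{4}$$

**Theorem 4.** *Let $d=2$, and suppose Assumptions 1 and 2 hold.*

1. *If $\gamma_*>1$, no stationary solution exists.*
2. *If $\gamma_*<1$, a stationary solution exists and is unique in law, and $(X_t)$ is geometrically $\beta$-mixing. All its moments are finite unless $\Phi\in\mathcal E$.*
3. *If $\Phi\in\mathcal E$, then $\gamma_*<1$, the eigenvalues of $\Phi$ satisfy $\lambda>1$ and $\mu<-\lambda$, and*

$$\Pr(|X_0|>y)=y^{-\kappa+o(1)},\qquad \kappa=\frac{\log|\mu|}{\log\lambda}-1 .$$

Matrix (2) belongs to $\mathcal E$ and has $\kappa=\log3/\log2\approx1.58$. Every positive index occurs in $\mathcal E$: fix $\lambda$ and $\mu$, and take $a_1$ large.

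For the companion matrix of a two-lag recursion, $\gamma_*<1$ reduces to the region found by Costa et al. (2023). Such a matrix never belongs to $\mathcal E$.

### 3.2 A chaotic example

With more series, the tail need not be attributable to any single periodic orbit.

**Theorem 5.** *Let $d=4$, suppose Assumptions 1 and 2 hold, and let*

$$\Phi=\lambda\begin{pmatrix}4&-1&-5&-8\\-3&2&5&-4\\7&-3&-10&-4\\-4&1&5&0\end{pmatrix},\qquad\lambda>1 .$$

*Then Assumption 3 holds with a Cantor set $K$ and $\gamma=0$. The unique stationary solution has tail index*

$$\kappa=\frac{\log5-\log2}{\log\lambda}.$$

Each periodic orbit in $K$, taken alone, would give the index $\log5/\log\lambda$. The correction $\log2$ is the entropy of the sequence of active sets.

## 4 Conclusion

Under the assumptions above, the explosive orbits of the skeleton play two separate roles. Stable ones destroy stationarity, and unstable ones set the tail index. Starting from two series, the interior of the stationarity region therefore contains models with infinite variance or infinite mean.

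Three questions remain open here. The boundaries $\gamma=1$ and $\gamma_*=1$ are not classified, and the univariate case shows that the intercept matters there. For $d\ge3$, we do not cover persistent orbits that keep approaching the kinks of $F$. Finally, Theorem 3 identifies the tail exponent but not the prefactor.

## Appendix A. Proofs for Section 2

### A.1 Common tools

Constants $C<\infty$ and $\rho<1$ may change between lines. They do not depend on the block length $L$ introduced below, until $L$ has been fixed. Constants that do are written $C_L$. The symbol $\asymp$ means equality up to factors of $C$, and for covariance matrices it refers to the positive semidefinite order.

Put $U_t=X_t-M_t$ and $x_t=(s_c^{-1}(M_t))^+$. Then $|M_t-x_t|\le C$ and

$$x_{t+1}=\big(\Phi x_t+AU_t+O(1)\big)^+ . \tag{5}$$

Rosenthal's inequality gives, as in Lu and Zhu (2026, Lemma 1),

$$\mathbb E(|U_t|^q\mid M_t)\le C_q(1+|x_t|^{q/2}),\qquad q>0. \tag{6}$$

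Let $K_0$ and $K_+$ be the parts of $K$ where $k=0$ and $k\ge1$. Both are compact and invariant.

Fix $r\in(0,1)$ so small that every unit vector $z$ within $2r$ of a point $\theta\in K$ has $D(z)=D(\theta)$, with all coordinates of $\Phi z$ bounded away from zero. Here $F$ is regarded as a map on all of $\mathbb R^d$.

**Lemma 1.** *Let $\pi$ be an invariant law of $(M_t)$, and let $x\ge0$. There is $C$ such that $\pi\{m:|m-F^tx|\le C\}>0$ for every $t$.*

*Proof.* Start in a bounded set of positive $\pi$-measure. With positive probability, $X_j=\lfloor F^jx\rfloor$ for all $j<t$. On this event, coordinatewise,

$$|M_{j+1}-F^{j+1}x|\le B_{\rm abs}|M_j-F^jx|+C .$$

Assumption 2 bounds the solution of this recursion uniformly in $t$. ∎

**Lemma 2.** *Let $\theta\in K$.*

*(i) If $z_{t+1}=J(\theta_t)z_t+\xi_t$ and $u_t=Q(\theta_t)z_t$, then*

$$\frac{|z_t|}{g_t}\le C\Big(|z_0|+\sum_{j\le t}\frac{|u_j|}{g_j}+\sum_{j<t}\frac{|\xi_j|}{g_j}\Big).$$

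*If all $\xi_j$ vanish, then $|z_t|/g_t\le C(|z_0|+|u_n|/g_n)$ for $t\le n$.*

*(ii) If $\theta'\in K$ has the same word of length $n$ as $\theta$, then $g_n(\theta')\asymp g_n(\theta)$.*

*(iii) Only finitely many infinite words occur in $K_0$. On $K_0$, $g_n^{1/n}$ converges uniformly to a limit that depends only on the word.*

*Proof.* (i) The vectors $v_t=z_t-u_t\in E(\theta_t)$ satisfy

$$v_{t+1}=J(\theta_t)v_t+\big(I-Q(\theta_{t+1})\big)\big(J(\theta_t)u_t+\xi_t\big).$$

Sum this recursion using the first bound in (3). Without forcing, the second bound in (3) gives $|u_j|/g_j\le C\rho^{n-j}|u_n|/g_n$.

(ii) We show that $g_n$ is comparable to the $(k+1)$st largest singular value of $J_n$, which depends only on the word. The first bound in (3) shows that this singular value is at most $Cg_n$.

For the reverse bound, take $z=a\theta+u$ with $u\in E(\theta)^\perp$. Then $|J_nz|\ge|\Lambda_nu|\ge g_n|u|/C$. Part (i) gives $|J_nu|\le C|\Lambda_nu|$, and therefore $|a|g_n\le C|J_nz|$. Thus $|J_nz|\ge g_n|z|/C$ on a space of dimension $k+1$.

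(iii) By (i) with $Q=0$, all directions sufficiently close to $\theta\in K_0$ have the same infinite word. Compactness leaves finitely many words. They form a shift-invariant set, so each is eventually periodic. Since $g_n\asymp\|J_n\|$ on $K_0$, the spectral radius formula gives the limit. ∎

The next lemma explains why unstable directions never destroy stationarity. A straight segment cannot keep expanding relative to its midpoint and remain in the orthant.

**Lemma 3.** *If $\gamma<1$, then $P(s)<0$ for all sufficiently small $s>0$.*

*Proof.* By Lemma 2(iii), $K_0$ contributes the pressure $s\log\gamma<0$. By continuity, it suffices to show that $P(0)<0$ when $K=K_+$.

*Step 1. Disjoint ellipsoids.* Cover $K$ by finitely many balls of small radius $\delta$, centered in $K$. For each word $w$ of length $n$, choose $\theta\in[w]$ minimizing $\Delta_n$, and assign $w$ to a ball containing $\theta$. Let $\bar\theta$ be the center of that ball.

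The affine map

$$E(\bar\theta)^\perp\ni u\longmapsto Q(\theta_n)J_n(\theta)(\bar\theta+u)/g_n(\theta)$$

has Jacobian comparable to $\Delta_n(\theta)$. Let $S_w$ be the preimage of the ball of radius $\delta$ about zero. Its $k$-dimensional volume is comparable to $\delta^k/\Delta_n(\theta)$.

On $S_w$ we have $|u|\le C\delta$, and Lemma 2(i) gives

$$|J_t(\theta)(\bar\theta+u)-F^t\theta|\le C\delta g_t(\theta),\qquad t\le n.$$

For small $\delta$, the orbit of $\bar\theta+u$ therefore has the active sets prescribed by $w$ and stays within $r$ of $K$ up to time $n$. In particular, the sets $S_w$ assigned to one ball are disjoint.

*Step 2. A fixed fraction escapes.* The set $J_n(\theta)(\bar\theta+S_w)/g_n(\theta)$ is a flat disc within $C\delta$ of $\theta_n$. It is a graph of bounded slope over the $\delta$-ball. Its center $z$ lies in $E(\theta_n)$, so $z$ has the same active sets as $\theta_n$ at all times.

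Take a diameter with endpoints $z\pm h$. By (3), there is $n_0$, independent of $n$ and $w$, such that

$$|J_{n_0}(\theta_n)h|>|J_{n_0}(\theta_n)z|.$$

The vectors $J_{n_0}(\theta_n)(z\pm h)$ then cannot both be nonnegative.

Suppose the orbits of all points of the diameter stayed within $2r$ of $K$ before time $n_0$. By connectedness, they would all have the same active sets. The two vectors above would then equal $F^{n_0}(z\pm h)\ge0$, a contradiction.

Some point of the diameter therefore leaves the $2r$-neighborhood before time $n_0$. By Lipschitz continuity up to this exit, all points of the disc within a fixed distance of it leave the $r$-neighborhood by then. These points correspond to a fixed fraction of the volume of $S_w$.

*Step 3. Summation.* It follows that $Z_n(0)$ is at most a constant times the volume of the points $\bar\theta+u$, $|u|\le C\delta$, whose first exit from the $r$-neighborhood occurs in $(n,n+n_0]$, summed over the finitely many centers.

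Hence $\sum_nZ_n(0)<\infty$. In particular $Z_n(0)<1$ for some $n$, and submultiplicativity gives $P(0)<0$. ∎

We now estimate the probability of following a word for $L$ steps. Fix $C_1\ge2$. For $\theta\in K_+$ and $y>0$, let $\mathcal B(\theta,y)$ be the event that

- $|x_j|/(yg_j)\in[C_1^{-1},C_1]$ for $0\le j\le L$;
- $x_j$ is within $r$ of $K$, $D(x_j)=D(\theta_j)$, and $|U_j|\le|x_j|^{2/3}$ for $0\le j<L$.

For $b\in E(\theta)^\perp$ and an initial state $m$, put

$$p(m,b)=\Pr\nolimits_m\Big(\mathcal B(\theta,y),\ |Q(\theta_L)x_L-\Lambda_Lb|\le3\sqrt{yg_L}\Big),\qquad a(m,b)=\frac{Q(\theta)x_0-b}{\sqrt y}.$$

Also put

$$\nu_L(\theta)=\frac{g_L^{k/2}}{|\det\Lambda_L|},\qquad \underline g_L(\theta)=\min_{0\le j\le L}g_j(\theta).$$

**Lemma 4.** *There are $L_0$ and $C$ such that the following hold for all $L\ge L_0$, $y\ge y_0(L)$, $\theta\in K_+$ and $b\in E(\theta)^\perp$.*

*(i) If $I$ runs over a tiling of $E(\theta)^\perp$ by unit cubes, then*

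$$\sum_I\sup\{p(m,b):a(m,b)\in I\}\le C\nu_L .$$

*(ii) If $|a(m,b)|\le3$ and $|F^jx_0-yF^j\theta|\le ryg_j/4$ for $0\le j\le L$, then*

$$p(m,b)\ge \underline g_L^{\,k}\,\nu_L/C .$$

*Proof.* Write $D_j=D(\theta_j)$ and $R_j=\Lambda_{j+1}^{-1}Q(\theta_{j+1})D_jA$.

*Step 1. The noise reaches every unstable direction.* Let

$$V_0=\sum_{j=1}^{L-1}g_jR_jD_{j-1}R_j^\top .$$

Suppose $\ell_0V_0\ell_0^\top=0$ for a unit row vector $\ell_0$ on $E(\theta)^\perp$. Put $\ell_j=\ell_0\Lambda_j^{-1}Q(\theta_j)$. Then $\ell_j=\ell_{j+1}D_j\Phi$, and $\ell_{j+1}D_jAD_{j-1}=0$ for $1\le j<L$.

Consequently $\ell_jD_{j-1}=\ell_{j+1}D_jBD_{j-1}$ for these $j$. Iterating and using (3),

$$1=|\ell_1D_0\Phi|\le C|\ell_L|\,\|B_{\rm abs}^{L-1}\|\le C\rho^L .$$

This fails for large $L$. Since $V_0$ increases with $L$ and is continuous in $\theta$, it is uniformly positive definite for $L\ge L_0$. Together with $\|R_j\|\le C\rho^j/g_j$, this gives

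$$C^{-1}I\le V_0\le C\underline g_L^{-1}I,\qquad L\ge L_0. \tag{7}$$

*Step 2. Normal approximation.* Fix $L$ and let $y\to\infty$. We need only consider states from which $\mathcal B$ is possible. On $\mathcal B$, equation (5) reads

$$x_{j+1}=J(\theta_j)x_j+D_jAU_j+O(1).$$

The endpoint condition in $p(m,b)$ becomes

$$a(m,b)+W+o(1)\in\mathcal O,\qquad W=y^{-1/2}\sum_{j<L}R_jU_j,$$

where $\mathcal O=\{u:|\Lambda_Lu|\le3\sqrt{g_L}\}$ is an ellipsoid of volume comparable to $\nu_L$.

By (5) and (6), $(M_j-F^jx_0)/y\to0$ in probability. Successive conditioning in the characteristic function shows that $W$ is asymptotically centered normal, with covariance

$$V=\sigma^2\sum_{j<L}R_j\operatorname{diag}(F^jx_0/y)R_j^\top .$$

For $j\ge1$, the coordinates of $F^jx_0/y$ marked by $D_{j-1}$ are comparable to $g_j$, and the others vanish. The term $j=0$ is at most $CI$. Hence $V\asymp V_0$.

The limits are nondegenerate and $(\theta,x_0/y)$ ranges over a bounded set. A subsequence argument therefore makes the approximation uniform over these variables and over translates of $\mathcal O$.

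*Step 3. The two bounds.* If $a$ and $a'$ lie in the same unit cube, (7) shows that the $N(a,V)$ density is at most $C$ times the $N(a',CV_0)$ density. Integrating over $a'$ bounds the normal contribution to the sum in (i) by $C\operatorname{vol}(\mathcal O)$.

By (6), $W$ has moments bounded by constants $C_L$. The excess of $p(m,b)$ over the normal probability on a cube $I$ is thus at most

$$\min\{o(1),\ C_L(1+\operatorname{dist}(0,I))^{-k-1}\}.$$

The sum of these errors tends to zero, while $\nu_L$ is bounded below for fixed $L$. This proves (i).

Under the hypotheses of (ii), $\Pr_m(\mathcal B)\to1$. By (3), the smaller ellipsoid $\underline g_L^{1/2}\mathcal O$ has radius at most $C$. By (7), the $N(a,V)$ density on it is at least $\underline g_L^{k/2}/C$. Multiplying by its volume proves (ii). ∎

### A.2 Proof of Theorem 1

Take a stable direction $\theta$ with growth rate above one, and suppose an invariant law exists. By Lemma 1, for every $t$ it charges states with $x_0=F^t\theta+O(1)$.

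Start from such a state, and apply Lemma 2(i) along the orbit of $\theta_t$, with $Q=0$. As long as $|U_j|\le|x_j|^{2/3}$, induction and (5) give, for large $t$,

$$\frac{|x_j-F^{t+j}\theta|}{g_{t+j}(\theta)}\le C\sum_{i\ge t}g_i(\theta)^{-1/3}<\frac r4 .$$

By (6) and Chebyshev's inequality, the probability that the bound on $U_j$ ever fails is at most $C\sum_{i\ge t}g_i(\theta)^{-1/3}<1$. Thus $|M_j|\to\infty$ with positive probability, which contradicts stationarity. ∎

### A.3 Proof of Theorem 2

Fix any $s>0$ with $P(s)<0$, as Lemma 3 permits. Call a time $t$ *regular* if $|x_t|\ge y_0$ and $|U_t|\le|x_t|^{2/3}$, where $y_0$ will be large. By (5), the states at consecutive regular times form a $Cy_0^{-1/3}$-path.

*Step 1. Growth near $K$.* Let $\mathcal S_n$ be the event that $0,\dots,n$ are regular and $x_0,\dots,x_n$ is $\delta$-shadowed by a point of $K$. We claim that, for small $\delta$ and large $y_0$,

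$$\mathbb E_m\big[|x_n|^s;\mathcal S_n\big]\le C|x_0|^{s+d}\rho^n. \tag{8}$$

First let $n=NL$, and take $\delta\le r$ and $(\delta+y_0^{-1/3})L\le1$. Split $\mathcal S_n$ according to the word $w$ of a shadowing point, and fix $\theta\in[w]$. Let $y^{(i)}$ be the largest power of two not exceeding $|x_{iL}|$.

Shadowing and Lemma 2(ii) give

$$|x_{iL+j}|\asymp y^{(i)}g_j(\theta_{iL}),\qquad 0\le j\le L.$$

Hence at most $C^N$ sequences $(y^{(i)})$ are possible, and $|x_n|\le C^N|x_0|g_n(\theta)$.

Suppose $k\ge1$, and fix one such sequence. For a constant $C_1$ independent of $L$, the block starting at $iL$ satisfies $\mathcal B(\theta_{iL},y^{(i)})$. Define

$$q_i=\sup_b\Pr\nolimits_m\Big(\text{the first $i$ block events occur},\ |Q(\theta_{iL})x_{iL}-b|\le3\sqrt{y^{(i)}}\Big).$$

A cube of side $\sqrt{y^{(i)}}$ is covered by boundedly many such balls, and $y^{(i+1)}\asymp y^{(i)}g_L(\theta_{iL})$. The Markov property and Lemma 4(i) therefore give

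$$q_{i+1}\le C\nu_L(\theta_{iL})\,q_i,\qquad\text{so that}\qquad q_N\le C^N\frac{g_n^{k/2}}{|\det\Lambda_n|}.$$

At time $n$, the vector $Q(\theta_n)x_n$ has norm at most $Cy^{(N)}$. Its possible values are covered by $C(y^{(N)})^{k/2}$ balls of radius $3\sqrt{y^{(N)}}$. The given word and sequence of levels thus have probability at most

$$C^N|x_0|^{k/2}/\Delta_n(\theta).$$

This bound is trivial when $k=0$. Summing over levels and words yields

$$\mathbb E_m\big[|x_n|^s;\mathcal S_n\big]\le C^{n/L}|x_0|^{s+d}Z_n(s).$$

Now fix $L$ so large that $P(s)+L^{-1}\log C<0$. A final incomplete block costs only a constant factor, so (8) follows.

*Step 2. Whole excursions.* Take $\varepsilon$ from Assumption 3(ii) for this $\delta$. By Assumption 3(i), every skeleton orbit started at distance at least $\varepsilon$ from $K$ eventually either shrinks by a factor four or comes within $\varepsilon/2$ of $K$.

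By compactness, there are $n_1$ and $\varepsilon'\le\varepsilon$ such that every $\varepsilon'$-path started there halves its norm or comes within $\varepsilon$ of $K$ in at most $n_1$ steps. An $\varepsilon'$-path that stays outside this neighborhood therefore satisfies

$$|x_j|\le C\rho^{j-i}|x_i|,\qquad i\le j .$$

Increase $y_0$ so that regular stretches are $\varepsilon'$-paths, and let $T$ be the first irregular time.

On $\{T>t\}$, let $i$ and $j$ be the first and last times in $[0,t]$ spent within $\varepsilon$ of $K$. If there are none, the path contracts throughout. Otherwise it contracts before $i$ and after $j$, and Assumption 3(ii) shadows it on $[i,j]$. Apply (8) at time $i$ and sum over the at most $(t+1)^2$ pairs $(i,j)$. After increasing $\rho$,

$$\mathbb E_m\big[|x_t|^s;T>t\big]\le C|x_0|^{s+d}\rho^t. \tag{9}$$

*Step 3. Existence and moments.* If $i$ is irregular, then

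$$|x_i|+|x_{i+1}|\le C\big(1+|U_i|^{3/2}\mathbf 1\{|U_i|>|x_i|^{2/3}\}\big).$$

All conditional moments of the right side are bounded uniformly in $M_i$. This follows from (6), using for $|x_i|\ge1$ that

$$|U_i|^q\,\mathbf 1\{|U_i|>|x_i|^{2/3}\}\le|U_i|^{4q}/|x_i|^{2q}.$$

Decompose according to the last irregular time $i\le t$, and apply (9) from time $i+1$. Summing the geometric series gives

$$\mathbb E_m|M_t|^s\le C+C(1+|m|)^{s+d}\rho^t. \tag{10}$$

The chain is Feller on $[0,\infty)^d$, and (10) makes its Cesàro laws tight. Any limit $\pi$ is invariant, is carried by strictly positive vectors, and has a finite moment of order $s$. It yields a stationary solution, and (6) gives $\mathbb E|X_0|^s<\infty$.

*Step 4. Uniqueness and mixing.* We couple the observations, following Neumann (2011) and Lu and Zhu (2026). We may take $s\le1$.

Write $X_{t,i}=Y_{t,i}(M_{t,i})$, where the $Y_{t,i}$ are independent compound Poisson processes with marginals $G_m$. Drive a second copy $(X',M')$ by the same processes. Given the past,

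$$\Pr(X_t=X_t')=p_0^{\|M_t-M_t'\|_1},\qquad p_0=G_1(\{0\})>0 .$$

Put $H_t=2+|M_t|+|M_t'|$. If the observations agree from time $t$ on, Assumption 2 gives $\|M_{t+j}-M'_{t+j}\|_1\le C\rho^jH_t$. From time $t$, they therefore agree forever with probability at least $p_0^{CH_t}$. Their first disagreement occurs at $t+j$ with probability at most $(C\rho^jH_t)^s$.

Set $\tau_0=0$ and

$$S_i=\tau_{i-1}+\lceil C_2\log H_{\tau_{i-1}}\rceil,\qquad \tau_i=1+\inf\{t\ge S_i:X_t\ne X_t'\}.$$

Condition on the history up to the states at time $\tau_{i-1}$. For large $C_2$, (10) gives $\mathbb EH_t^s\le C$ for all $t\ge S_i$. Hence $\Pr(\tau_i=\infty)\ge p_1$ for a constant $p_1>0$. By the Cauchy–Schwarz inequality,

$$\mathbb E\big[H_{\tau_i}^{s/2};\ \tau_i=S_i+j+1\big]\le C\rho^{sj/2}.$$

Thus $S_{i+1}-S_i$ has a uniformly bounded exponential moment on $\{\tau_i<\infty\}$. By Hölder's inequality, for some small $a>0$,

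$$\mathbb E\big[e^{a(S_{i+1}-S_i)};\ \tau_i<\infty\big]\le1-p_1/2 .$$

Iterating shows that the observations agree from a finite time $S_*$ onward, with $\mathbb Ee^{aS_*}\le CH_0^s$ after decreasing $a$ if necessary.

In particular, $|M_t-M_t'|\to0$ almost surely from any two initial states, so the invariant law is unique. Starting the two copies independently from $\pi$, the coupling inequality bounds the $\beta$-mixing coefficient at lag $j$ by $\Pr(S_*\ge j-1)\le Ce^{-aj}$. ∎

### A.4 Proof of Theorem 3

By Lemma 3 and convexity, $P<0$ on $(0,\kappa)$. If $\kappa<\infty$, then $P(\kappa)=0$ and $P>0$ on $(\kappa,\infty)$.

The preceding proof gives $\mathbb E|X_0|^s<\infty$ for every $s\in(0,\kappa)$. Markov's inequality then gives the upper bound on the tail. For the lower bound, suppose $\kappa<\infty$ and fix $s>\kappa$.

*Step 1. An ergodic family of growing orbits.* Let $\mathcal P$ be the partition of $K$ by words of length one. Its cells are both open and closed. For an ergodic $f$-invariant probability $\mu$ on $K$, put

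$$h=h_\mu(f,\mathcal P),\qquad\chi=\int\log g_1\,d\mu,\qquad\psi=\int\log\Delta_1\,d\mu .$$

The variational principle for this partition states that

$$P(s)=\sup_\mu\,(h+s\chi-\psi).$$

Indeed, Jensen's inequality gives "$\ge$". Misiurewicz's argument (Walters, 1982, proof of Theorem 9.10) gives "$\le$", since the cells have empty boundary, and ergodic decomposition restricts the supremum to ergodic measures.

Choose $\mu$ with $h+s\chi-\psi>0$. The same expression is negative at exponents in $(0,\kappa)$, so

$$\chi>0,\qquad(\psi-h)/\chi<s. \tag{11}$$

As $\gamma<1$, the measure $\mu$ is carried by $K_+$.

Fix $\eta\in(0,\chi)$. Since $\inf_jg_j>0$ almost everywhere, bounded convergence gives $\int|\log\underline g_L|\,d\mu=o(L)$. Apply the ergodic theorem to $f^L$. For large $L$ and then large $C_3$, there is a set $\mathcal G$ of positive measure on which

$$\sum_jg_j^{-1/3}\le C_3,\qquad\lim_{N\to\infty}\frac1{NL}\sum_{i<N}|\log\underline g_L(\theta_{iL})|<\eta .$$

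We also take $L$ so large that the constant of Lemma 4 is at most $e^{\eta L}$.

*Step 2. A starting set.* The orbit of a $\mu$-typical point grows to infinity and visits the support of $\mu|_{\mathcal G}$ infinitely often. By Lemma 1, there are therefore an arbitrarily large $y$ and a point $\theta^*$ in that support such that

$$\{|x_0-y\theta^*|\le\sqrt y\}$$

has positive stationary probability. Fix them, and start in this set.

The set $\mathcal G'=\{\theta\in\mathcal G:|\theta-\theta^*|<y^{-1/2}\}$ has positive measure. By the ergodic and Shannon–McMillan–Breiman theorems, for all large $n=NL$, at least $e^{n(h-\eta)}$ words have a representative $\theta\in\mathcal G'$ satisfying

$$g_n\ge e^{n(\chi-\eta)},\qquad\Delta_n\le e^{n(\psi+\eta)},\qquad\prod_{i<N}\underline g_L(\theta_{iL})\ge e^{-\eta n}.$$

*Step 3. Following one word.* Fix such a $\theta$ and put $y_t=yg_t(\theta)$. Take a target $b_n\in E(\theta_n)^\perp$ with $|b_n|\le\delta y_n$, and pull it back:

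$$b_t=\Lambda_{n-t}(\theta_t)^{-1}b_n,\qquad |b_t|\le C\delta\rho^{n-t}y_t.$$

For large $n$, we have $|Q(\theta)x_0-b_0|\le3\sqrt y$. Require that every block, starting at $t=iL$, satisfy $\mathcal B(\theta_t,y_t)$ and end with

$$|Q(\theta_{t+L})x_{t+L}-b_{t+L}|\le3\sqrt{y_{t+L}} .$$

Suppose the blocks before time $t$ have succeeded. Extend the path for $L$ steps by the linear maps $J(\theta_j)$, without noise. Along the extended path $(\tilde x_j)$, the forcing terms are $O(y_j^{2/3})$ and $|Q(\theta_j)\tilde x_j-b_j|\le C_Ly_j^{2/3}$. Lemma 2(i) gives

$$|\tilde x_j-yF^j\theta|/y_j\le C\delta+C_LC_3y^{-1/3}\le r/4,$$

provided $\delta$ was chosen small and $y$ large. The extension is therefore the skeleton orbit of $x_t$, and Lemma 4(ii) applies to the next block.

Multiplying over the blocks, all of them succeed with probability at least

$$e^{-(d+1)\eta n}\,g_n^{k/2}/|\det\Lambda_n| .$$

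The number of admissible targets more than $6\sqrt{y_n}$ apart is at least a constant times $g_n^{k/2}$, and they give disjoint events. Hence, with probability at least a constant times $e^{-(d+1)\eta n}/\Delta_n$, the process follows the word and $|x_n|\ge y_n/C_1$.

*Step 4. Conclusion.* Different words also give disjoint events. By stationarity and conditional Chebyshev's inequality, for all large $n\in L\mathbb N$,

$$\Pr\big(|X_0|>C^{-1}e^{n(\chi-\eta)}\big)\ge C^{-1}e^{-n(\psi-h+(d+3)\eta)} .$$

Interpolate between these levels by monotonicity and let $\eta\downarrow0$. By (11),

$$\liminf_{y\to\infty}\frac{\log\Pr(|X_0|>y)}{\log y}\ge-s.$$

Finally let $s\downarrow\kappa$. ∎

## Appendix B. Proofs for Section 3

### B.1 Two auxiliary lemmas

The first lemma checks that perturbed orbits cannot leave $K$ and return.

**Lemma 5.** *Let $K$ be hyperbolic, and let $\mathcal T$ be a closed cone disjoint from $K$. Suppose that:*

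*(a) for some $\varepsilon_0>0$, every $\varepsilon_0$-path whose direction is within $\varepsilon_0$ of $\mathcal T$ lies in $\mathcal T$ at the next step;*

*(b) a compact set $\mathcal C\supset K$ of directions contains the image under $f$ of a neighborhood of $K$, and every orbit from $\mathcal C\setminus K$ reaches $\mathcal T\setminus\{0\}$.*

*Then, for each small $\delta$ and all sufficiently small $\varepsilon$, an $\varepsilon$-path starting and ending within $\varepsilon$ of $K$ stays within $\delta$ of $K$ and within $C\varepsilon$ of $\mathcal C$.*

*Proof.* Up to and including its first exit from the $\delta$-neighborhood of $K$, the path is within $C\varepsilon$ of $\mathcal C$. At the exit, it is thus within $C\varepsilon$ of the compact set

$$\{\theta\in\mathcal C:\operatorname{dist}(\theta,K)\ge\delta/2\}.$$

Each orbit from this set reaches $\mathcal T\setminus\{0\}$. It does not meet $K$ on the way, because $K$ is invariant. By continuity and compactness, for small $\varepsilon$ the path stays farther than $\varepsilon$ from $K$ until it comes within $\varepsilon_0$ of $\mathcal T$. By (a), it cannot return afterwards. ∎

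The second lemma covers explosive orbits that lie on a kink or belong to a repeated eigenvalue.

**Lemma 6.** *Suppose Assumptions 1 and 2 hold. Let $\ell$ be Lipschitz, positively homogeneous, and positive somewhere on the orthant. Suppose that, for some $\Gamma>1$ and some norm,*

$$\ell(F^2x)\ge\Gamma^2\ell(x),\qquad\|F^2x\|\le\Gamma^{9/4}\|x\|\qquad\text{whenever }x\ge0,\ \ell(x)>0 .$$

*Then no stationary solution exists.*

*Proof.* Take $x\ge0$ with $\ell(x)=1$. By Lemma 1, an invariant law would charge states $F^{2t}x+O(1)$ for arbitrarily large $t$. Label this starting time $2t$.

Consider the event that $|U_{2i}|$ and $|U_{2i+1}|$ are at most $|x_{2i}|^{2/3}$ for all $i\ge t$. As long as these bounds hold, $x_{2i+2}=F^2x_{2i}+O(|x_{2i}|^{2/3})$. For large $t$, induction gives

$$\|x_{2i}\|\le C\Gamma^{5i/2},\qquad\frac{\ell(x_{2i})}{\Gamma^{2i}}\ge1-C\sum_{j\ge t}\Gamma^{-j/3}\ge\frac12 .$$

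By (6), the event fails with probability at most $C\sum_{i\ge t}\Gamma^{-2i/3}<1$. Thus $|M_{2i}|\to\infty$ with positive probability, a contradiction. ∎

### B.2 Proof of Theorem 4

In the rest of the appendix, subscripts on $x$ denote coordinates.

*Step 1. The case $\gamma_0>1$.* Let $v>0$ be the corresponding eigenvector. Write $x=\alpha v+\beta v'$, where $v'$ is either a second eigenvector or satisfies $\Phi v'=\gamma_0v'+v$. In the two cases take, respectively,

$$\ell=\alpha-N|\beta|,\qquad\ell=\min(\beta,\alpha-N\beta).$$

For large $N$, the set $\{\ell>0\}$ lies in a narrow cone around $v$ on which $F=\Phi$. On this set, $\ell(\Phi x)\ge\gamma_0\ell(x)$. Choose a norm with $\|\Phi\|\le\gamma_0^{9/8}$ and apply Lemma 6.

*Step 2. The case $\gamma_1>1$.* Suppose first that $b_2=0$ and $a_2\ge a_1$. Take $\ell=x_2$ and $\Gamma=a_2$. The norm bound follows from $Fx\le\Phi^+x$, since the entrywise positive part $\Phi^+$ is triangular with spectral radius $a_2$.

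In all other cases, for $x\ge0$ near the ray through $e_1$, we have $(F^2x)_1=\gamma_1^2x_1+O(x_2)$, and one of the following holds:

- $b_2=0$ and $(F^2x)_2=(a_2^+)^2x_2$, with $a_2^+<\gamma_1$;
- $b_2>0$, $a_1=-a_2\ge0$, and $F^2x=\gamma_1^2x$;
- $(F^2x)_2=0$.

Lemma 6 applies with $\Gamma=\gamma_1$ and $\ell=x_1-Nx_2$ for large $N$. The case $\gamma_2>1$ is symmetric, and part 1 follows.

*Step 3. Orbits that do not decay when $\gamma_*<1$.* We first show that $f$ is monotone on its domain. Along the segment from $e_1$ to $e_2$, both coordinates of $\Phi x$ are affine.

If they are simultaneously positive somewhere, the domain is an interval. The map $f$ is then continuous, projective on the middle piece, and constant on the outer pieces. Otherwise the domain consists of at most two intervals, and $f$ is constant on each. In either case $f$ is monotone.

Along an orbit that does not tend to zero, $\theta_{2n}$ is therefore monotone and converges to some $v$. Necessarily $|F^2v|\ge1$, so $F^2v=\lambda^2v$ with $\lambda\ge1$.

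Since $\gamma_1,\gamma_2<1$, neither $v$ nor $Fv$ lies on an axis. Hence $\Phi^2v=\lambda^2v$, and $\Phi v+\lambda v$ is a positive eigenvector with eigenvalue $\lambda$. Since $\gamma_0<1$, the other eigenvalue satisfies $|\mu|>\lambda$. It follows that $v$ is the unique positive unit eigenvector for the eigenvalue of smaller modulus.

If there is no such orbit, Theorems 2 and 3 apply with $K=\varnothing$. Assume from now on that there is one.

*Step 4. The signs of the coefficients.* Suppose $\mu>\lambda$. Its eigenvector $v'$ cannot be strictly positive, so after a change of sign and relabeling we may assume $v_1'>0\ge v_2'$. Then $e_1=\alpha v+\beta v'$ with $\beta>0$, and

$$\Phi e_1=\lambda e_1+\beta(\mu-\lambda)v'.$$

This gives $a_1>\lambda$ and $b_2\le0$, so $\gamma_1>1$, a contradiction.

Hence $\mu<-\lambda$, and the trace and determinant are both negative. Label the series so that $a_2\le a_1$. Then $a_1^++a_2<0$, and $(\lambda-a_2)v_2=b_2v_1$ gives $b_2>0$.

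The characteristic equation reads $b_1b_2=(\lambda-a_1)(\lambda-a_2)$. If $a_1\le\lambda$, it gives $b_1b_2\ge\lambda^2-(a_1^+)^2$, and hence $\gamma_1\ge1$. Therefore

$$a_1>\lambda,\qquad b_1<0<b_2,\qquad a_1^2+b_1b_2<1 .$$

If $\lambda>1$, then also $\det(I-\Phi)<0$, which is the last inequality in (4).

Conversely, (4) makes both the trace and $\det(I-\Phi)$ negative. The eigenvalues are then $\lambda>1$ and $\mu<-\lambda$, and $\lambda$ has a positive eigenvector. Moreover, $\gamma_0=\gamma_2=0$ and $\gamma_1<1$.

*Step 5. Verification of Assumption 3.* The set $K=\{v\}$ is hyperbolic, with $E=\mathbb Rv$. Step 3 gives Assumption 3(i).

Since the trace and determinant are negative, we can choose $z$ with

$$\frac{b_2}{|a_2|}<z<\min\Big(\frac{b_2}{a_1},\frac{a_1}{|b_1|}\Big).$$

Within the quadrant, put $\mathcal T=\{x_2=0\}\cup\{x_2\ge zx_1\}$. It does not contain $v$, whose slope is $b_2/(\lambda+|a_2|)$.

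Near the first part of $\mathcal T$, the next slope is close to $b_2/a_1>z$. Near the second part, $(\Phi x)_2<0$. This proves condition (a) of Lemma 5.

While the slope is at most $b_2/|a_2|$, we have $F=\Phi$. Because $\mu<-\lambda$, an orbit from any direction other than $v$ eventually exceeds this slope. It is then either in $\mathcal T\setminus\{0\}$ or mapped to a nonzero multiple of $e_1$. Thus condition (b) holds with $\mathcal C$ the set of all nonnegative directions. Since $K$ is a fixed point, Lemma 5 gives Assumption 3(ii).

Finally, $\gamma=0$ and

$$P(s)=s\log\lambda-\log(|\mu|/\lambda).$$

Theorems 2 and 3 give parts 2 and 3, with $\kappa=\infty$ when $\lambda=1$. ∎

### B.3 Proof of Theorem 5

*Step 1. The Cantor set.* Let $\mathcal C$ be the set of directions of

$$x(\tau)=\Big(\frac{1+\tau}2,\ \frac{1-\tau}2,\ \tau^+,\ 0\Big),\qquad|\tau|\le1 .$$

With $\tau'=2-5|\tau|$, direct multiplication gives

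$$\Phi x(\tau)=\lambda\Big(\frac{1+\tau'}2,\ \frac{1-\tau'}2,\ \tau',\ -\frac{1+\tau'}2\Big).$$

Hence $Fx(\tau)=\lambda x(\tau')$ whenever $|\tau'|\le1$.

The points whose iterates under $\tau\mapsto\tau'$ remain in $[-1,1]$ form a Cantor set $\Sigma\subset\{3/10\le|\tau|\le1/2\}$. Every sequence of signs occurs on $\Sigma$. Let $K$ be the corresponding set of directions. No coordinate of $\Phi\theta$ vanishes on $K$, and there are $2^n$ words of length $n$.

The third row of $\Phi$ is the difference of the first two, and the fourth is inactive near $K$. Thus $J(\theta)$ has rank two, and $f$ maps a neighborhood of $K$ into $\mathcal C$.

Take $E(\theta)=J(\theta)^{-1}(\mathbb R\,f\theta)$, which has codimension one. The tangent vector $\dot x(\tau)$ is uniformly transverse to $E(\theta)$ and is mapped to $\pm5\lambda\,\dot x(\tau')$. Therefore $K$ is hyperbolic, with

$$g_n\asymp\lambda^n,\qquad\Delta_n\asymp5^n,\qquad P(s)=\log2+s\log\lambda-\log5 .$$

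*Step 2. The other orbits.* Let $\mathcal T=\{x\ge0:x_1=x_3=0\}$. On $\mathcal T\setminus\{0\}$, the first and third coordinates of $\Phi x$ are negative, which gives condition (a) of Lemma 5. Within $\mathcal T$, the skeleton is

$$(x_2,x_4)\longmapsto\lambda\big((2x_2-4x_4)^+,\ x_2\big),$$

and it reaches zero in three steps.

For general $x\ge0$, put $u=4x_1-x_2-5x_3$ and $v=-3x_1+2x_2+5x_3$. Then $u+v\ge0$ and

$$Fx=\lambda\,(u-8x_4,\ v-4x_4,\ u-v-4x_4,\ -u)^+ .$$

If $u\le0$, then $Fx\in\mathcal T$. An orbit that avoids $\mathcal T$ therefore always has $u>0$, and has $x_4=0$ from time one onward.

If $x_4=0$ and $v\le0<u$, the next value of $u$ is $\lambda(5v-u)<0$. An orbit that avoids $\mathcal T$ thus has its direction in $\mathcal C$ from time two onward, and hence in $K$. This proves Assumption 3(i).

An orbit from $\mathcal C\setminus K$ eventually has $\tau'<-1$ or $\tau'>1$. In either case it reaches a state with $u<0$, whose image lies in $\mathcal T$ and has a positive fourth coordinate. This gives condition (b) of Lemma 5.

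*Step 3. Shadowing.* By Lemma 5, an $\varepsilon$-path starting and ending within $\varepsilon$ of $K$ stays near $K$ and within $C\varepsilon$ of $\mathcal C$. Its parameters satisfy

$$\tau_{t+1}=2-5|\tau_t|+O(\varepsilon).$$

Take a point of $\Sigma$ within $C\varepsilon$ of the final parameter, and pull it back along the same branches. The inverse branches contract by a factor of five, so the resulting orbit in $\Sigma$ stays within $C\varepsilon$ of the path.

This proves Assumption 3(ii). Theorems 2 and 3 now apply, and $P(\kappa)=0$ gives the stated index. ∎
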